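\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Pf}{\operatorname{Pf}}
\allowdisplaybreaks

\begin{document}
\title[Tracking by a spatially uniform field]{Approximate Tracking for the 2D Exchange-Only Landau-Lifshitz-Gilbert Equation by a Spatially Uniform Field on Generic Simply Connected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Landau-Lifshitz-Gilbert equation with positive damping and nonzero precession is considered on a planar domain with the Neumann condition. The effective field consists of the exchange field and a control which has two components, of unrestricted size, and does not depend on the space variable. We prove that on a Baire-generic smooth bounded simply connected domain, every nonconstant $H^2$ initial state that omits a point of $\mathbb S^2$ has a waiting time after which such a control makes the regular solution follow any measurable $\mathbb S^2$-valued evolution, to any accuracy in $L^2$. The same control brings the final state arbitrarily close in $H^2$ to any given state that omits a point. Genericity of the required conditions on the domain uses the recent planar hot spots theorem.
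\end{abstract}
\maketitle

\section{Introduction}

Information is stored in a ferromagnet as a spatial pattern of magnetization, and it is written by an applied magnetic field. A sample is often much smaller than the coils that produce the field. The field can then be varied in time, but it is practically constant across the sample. This paper asks which patterns, and which evolutions of patterns, such a field can produce.

Let $\Omega\subset\R^2$ be a smooth bounded domain. When only the exchange energy and the energy of the applied field $u$ are retained, the magnetization $m:\Omega\times[0,T]\to\mathbb S^2$ obeys the Landau-Lifshitz-Gilbert (LLG) equation
\begin{equation}\label{LLG}
\begin{cases}
m_t=\beta\, m\times(\Delta m+u)-\alpha\, m\times\big(m\times(\Delta m+u)\big)&\text{in }\Omega\times(0,T),\\
\frac{\partial m}{\partial\eta}=0&\text{on }\partial\Omega\times(0,T),\\
m(\cdot,0)=m_0&\text{in }\Omega .
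\end{cases}
\end{equation}
Here $\eta$ is the outer normal, and throughout $\alpha>0$ and $\beta\in\R\setminus\{0\}$.

Patnaik and Sakthivel \cite{PS1} posed the problem of making the solution of \eqref{LLG} follow a desired evolution $m_d$ and arrive at a target $m_\Omega$. For small data and small fields in $L^2(0,T;H^1(\Omega))$ they obtained global regular solutions, building on \cite{CF}, together with an optimal control and an optimality condition. See also \cite{PS2}, and \cite{DKPS} for one dimension. In these works the field is chosen independently at each point of the sample.

Fields depending only on time have been used to switch small ellipsoidal samples \cite{AB} and to move a wall along a nanowire \cite{CLT}. There the objective is described by finitely many parameters. Other controllability results use controls with spatial structure. Localized controls are treated in \cite{Liu,CX} for the harmonic map heat flow and in \cite{JT} for the LLG equation. Low Fourier modes are treated in \cite{BHM,MFH}. In the saturation method \cite{AS}, and in its bilinear versions \cite{DPU,BP}, new spatial profiles are generated from the profiles of the controls.

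For \eqref{LLG} with $u=u(t)$ there are no such profiles. There is also no demagnetizing field or material inhomogeneity that could supply them. The control acts identically at all points, and a uniform state remains uniform. We show that on a generic domain this is the only obstruction among states that do not cover the whole sphere. The contributions are the following.

{\bf Tracking by two uniform coils.} Assume the explicit conditions (D1)--(D3) below on $\Omega$. Let $m_0$ be nonconstant and omit a point of $\mathbb S^2$. After a waiting time that is independent of the targets and of the accuracy, a field $(u_1(t),u_2(t),0)$ makes the regular solution follow any $\mathbb S^2$-valued $m_d$ approximately in $L^2$. It also makes the solution end $H^2$-close to any state $m_\Omega$ that omits a point (Theorem \ref{MAIN}). For a class of circle-valued initial states no waiting is needed, and simplicity of the Neumann spectrum suffices (Theorem \ref{SMALL}). Consequently, when tracking starts after the waiting time and the weight of the control cost tends to zero, uniform fields achieve the same optimal value as fully distributed ones (Corollary \ref{OPT}).

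{\bf Genericity.} Conditions (D1)--(D3) hold for a residual set of smooth simply connected domains (Theorem \ref{GEN}). This step uses the hot spots theorem of the recent preprint \cite{HS}, of which \cite{Ban} is an exposition.

The proof depends on the feature of the model of \cite{PS1} that the control enters the damping term as well as the precession term. A short strong pulse then acts on the sphere by an arbitrary M\"obius map, and not merely by a rotation. A pulse which contracts the state to a small cap makes the equation nearly linear, so we can alternate M\"obius maps with a linear heat flow. Since $|x|^{-2}$ is not integrable in the plane, inversion at a critical value turns a suitable state into a point mass. Further inversions reproduce a point source of arbitrary strength. In this way the state itself provides the localized actuator that the field lacks.

Several ingredients are known. The complex form of the equation goes back to \cite{LN}, and the M\"obius description of a single spin appears in \cite{GV}. Contraction into a stereographic chart by a strong uniform field is used in \cite{Liu,JT}, where a localized control does the remaining work. Conjugating the free flow by short pulses is central to \cite{DPU,BP}. Linearizing about a specially chosen trajectory is in the spirit of the return method \cite{Cor}, and our duality argument is the classical one of \cite{Fat}.

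Section 2 contains the notation and the statements. Section 3 reduces the problem to M\"obius maps and the heat flow. Section 4 solves a radial problem in the plane, and Section 5 transfers it to $\Omega$. The tracking theorems are proved in Section 6 and genericity in Section 7.

\section{Function Spaces and Main Results}

\subsection{Function Spaces and Notation}
Put
$$X=\Big\{w\in H^2(\Omega;\C):\tfrac{\partial w}{\partial\eta}=0\Big\},\qquad
\mathcal N=\Big\{m\in H^2(\Omega;\mathbb S^2):\tfrac{\partial m}{\partial\eta}=0,\ m(\Ob)\neq\mathbb S^2\Big\}.$$
The space $X$ is a Banach algebra contained in $C(\Ob)$. By the area formula, the condition $m(\Ob)\ne\mathbb S^2$ is automatic when $\|\nabla m\|_{L^2}^2<8\pi$, but $\mathcal N$ contains states of arbitrarily large energy. The controls belong to
$$\mathcal U_T=C_c^\infty\big((0,T);\R^2\times\{0\}\big).$$
A solution of \eqref{LLG} is \emph{regular} if $m\in C([0,T];H^2)\cap L^2(0,T;H^3)$ and $m_t\in L^2(0,T;H^1)$. Regular solutions are unique by \cite[Theorem 2.1]{PS1}, whose uniqueness argument does not depend on the normalization $\alpha=\beta=1$.

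Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the Neumann eigenvalues of $-\Delta$, with real orthonormal eigenfunctions $\phi_j$. By unique continuation no eigenfunction vanishes on a boundary arc. A point $y\in\Omega$ is called \emph{cyclic} if $\phi_j(y)\ne0$ for all $j$. Almost every point is cyclic, since the $\phi_j$ are analytic in $\Omega$. Set
$$\mu=\alpha+i\beta,\qquad S_tv=e^{\mu t\Delta}v=\sum_je^{-\mu\lambda_jt}\langle v,\phi_j\rangle\phi_j .$$
For all $n,k$, the map $(t,v)\mapsto S_tv$ is continuous from $(0,\infty)\times C^n(\Ob)^*$ to $X\cap C^k(\Ob)$. Dot products of complex vectors and tensors are bilinear, and $\langle x\rangle=(1+|x|^2)^{1/2}$.

\subsection{Main Results}
We use three conditions on the domain.
\begin{enumerate}[label=(D\arabic*)]
\item All $\lambda_j$ are simple, and $\partial\Omega$ contains no straight segment.
\item For one choice of its sign, $\phi_1$ attains its maximum over $\Ob$ at a single point $x_*$. Moreover $x_*\in\partial\Omega$, $\det D^2\phi_1(x_*)\ne0$, $\phi_2(x_*)\ne0$ and $\nabla\phi_2(x_*)\neq0$.
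\item For each $k\ge2$ there is $n\ge2$ with $\int_\Omega\phi_k^n\phi_1\,dx\ne0$.
\end{enumerate}

\begin{Thm}[Tracking]\label{MAIN}
Let $\Omega$ satisfy (D1)--(D3), and let $m_0\in\mathcal N$ be nonconstant. There is $T_0=T_0(\Omega,\alpha,\beta,m_0)\geq0$ with the following property. For every $T>T_0$, every measurable $m_d:\Omega\times(T_0,T)\to\mathbb S^2$, every $m_\Omega\in\mathcal N$ and every $\ve>0$, there is $u\in\mathcal U_T$ such that \eqref{LLG} has a regular solution on $[0,T]$ and
\begin{equation}\label{TRACK}
\|m-m_d\|_{L^2(\Omega\times(T_0,T))}+\|m(T)-m_\Omega\|_{H^2(\Omega)}<\ve .
\end{equation}
\end{Thm}

\begin{Thm}[No waiting time]\label{SMALL}
Assume only that all $\lambda_j$ are simple. Let $m_0=(\sin\theta,0,\cos\theta)$, where $\theta\in C^\infty(\Ob;(-\pi,\pi))$ and $\frac{\partial\theta}{\partial\eta}=0$. Suppose that $\theta$ has a nondegenerate critical point in $\Omega$, and no other critical point in $\Ob$ with the same value. Then the conclusion of Theorem \ref{MAIN} holds with $T_0=0$.
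\end{Thm}

Let $\mathbb D$ be the unit disc. Let $\mathfrak D$ be the set of injective maps $\Theta\in C^\infty(\overline{\mathbb D};\C)$ that are holomorphic in $\mathbb D$ and have $\Theta'\ne0$ on $\overline{\mathbb D}$. With the $C^\infty$ topology it is an open subset of a Fr\'echet space. Every smooth bounded simply connected domain has the form $\Theta(\mathbb D)$ with $\Theta\in\mathfrak D$.

\begin{Thm}[Genericity]\label{GEN}
The domain $\Theta(\mathbb D)$ satisfies (D1)--(D3) for all $\Theta$ in a countable intersection of open dense subsets of $\mathfrak D$.
\end{Thm}

The next statement concerns the functional of \cite{PS1}, with a weight on the control and with tracking from time $T_0$.

\begin{Cor}\label{OPT}
In the setting of Theorem \ref{MAIN} or \ref{SMALL}, let $T>T_0$ and $Q=\Omega\times(T_0,T)$. For $m_d\in L^2(Q;\R^3)$ and $m_\Omega\in L^2(\Omega;\R^3)$ put
$$\mathcal J_\nu(u)=\tfrac12\|m-m_d\|_{L^2(Q)}^2+\tfrac12\|m(T)-m_\Omega\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(0,T;H^1(\Omega))}.$$
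Take the infimum over the controls that have a regular solution, either in $\mathcal U_T$ or in all of $L^2(0,T;H^1(\Omega))$. In both cases
$$\lim_{\nu\downarrow0}\ \inf\mathcal J_\nu=\tfrac12\big\||m_d|-1\big\|^2_{L^2(Q)}+\tfrac12\big\||m_\Omega|-1\big\|_{L^2(\Omega)}^2 .$$
\end{Cor}

\begin{Rem}
By uniqueness, constant states stay constant and invariance under an isometry of $\Omega$ is preserved. Thus constant data must be excluded, and Theorem \ref{MAIN} is false on every domain with a nontrivial symmetry. It is also false if $\alpha=0$ or if $u$ is removed from the damping term. In those cases a rotating frame eliminates $u$, and $\|\nabla m\|_{L^2}$ cannot increase.

We give no bound on $T_0$ or on the size of $u$. Surjective initial states are not treated, and surjective final states are approximated only in $L^2$.
\end{Rem}

\section{Reduction to M\"obius Maps and the Heat Flow}

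Let $\Pi:\C\cup\{\infty\}\to\mathbb S^2$ be the inverse of $m\mapsto W=(m_1+im_2)/(1+m_3)$. In this chart the operation $m\times{}$ on tangent vectors is multiplication by $i$. The tangential part of $(u_1,u_2,0)$ is $\frac12(U-\overline UW^2)$, where $U=u_1+iu_2$. Hence \eqref{LLG} reads
$$W_t=\mu\Big(\Delta W-\frac{2\overline W}{1+|W|^2}\nabla W\cdot\nabla W+\frac{U-\overline UW^2}{2}\Big).$$
A matrix $g=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)\in SL_2(\C)$ acts by $gw=(aw+b)/(cw+d)$. The flow of the control term is given by the solutions of
\begin{equation}\label{GODE}
g'(t)=\frac\mu2\begin{pmatrix}0&U(t)\\ \overline U(t)&0\end{pmatrix}g(t).
\end{equation}
The map $w\mapsto\Pi(gw)$ pulls the round metric back to $4(|aw+b|^2+|cw+d|^2)^{-2}|dw|^2$. Therefore $m=\Pi(g(t)w)$ solves \eqref{LLG} provided that $w$ satisfies the Neumann condition and
\begin{equation}\label{WEQ}
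w_t=\mu\big(\Delta w+\Gamma_{g(t)}(w)\nabla w\cdot\nabla w\big),\qquad
\Gamma_g(w)=-2\,\frac{a\,\overline{(aw+b)}+c\,\overline{(cw+d)}}{|aw+b|^2+|cw+d|^2}.
\end{equation}
The function $\Gamma$ is smooth on $SL_2(\C)\times\C$. The elements of $\mathcal N$ are exactly the maps $\Pi(gw)$ with $g\in SL_2(\C)$ and $w\in X$.

\begin{Def}
A \emph{heat step} is a map $w\mapsto S_tw$ with $t>0$. A \emph{M\"obius step} is a map $w\mapsto gw$, and it is admissible for $w$ if the pole of $g$ lies outside the closure of the range of $w$. A \emph{program} is a finite composition of steps, and its duration is the sum of its heat times. We denote by $\mathcal R_T(w)$ the closure in $X$ of the outputs of programs of duration $T$ that are admissible for $w$. We denote by $\mathcal R(w)$ the closure of $\bigcup_T\mathcal R_T(w)$.
\end{Def}

Admissibility is an open condition, and the output depends holomorphically on the input and on the matrices. It follows that
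\begin{equation}\label{TRANS}
w'\in\mathcal R_T(w)\ \Rightarrow\ \mathcal R_{T'}(w')\subset\mathcal R_{T+T'}(w),\qquad w'\in\mathcal R(w)\ \Rightarrow\ \mathcal R(w')\subset\mathcal R(w).
\end{equation}
Adding a constant and multiplying by a nonzero constant are always admissible. Every step sends nonconstant functions to nonconstant functions.

\begin{Pro}\label{REAL}
Let $T>0$, $w_0\in X$, $w_1\in\mathcal R_T(w_0)$, $g_0,g_1\in SL_2(\C)$ and $\ve>0$. There is $u\in\mathcal U_T$ for which the solution starting at $\Pi(g_0w_0)$ is regular on $[0,T]$ and ends at $\Pi(g_1w)$, where $\|w-w_1\|_X<\ve$.
\end{Pro}

\begin{proof}
A M\"obius step only changes the representation of a state, because $\Pi(gw)=\Pi((gh^{-1})(hw))$. By continuity of the steps it is enough to treat $w_1=S_Tw_0$, with one control that works for all $w_0$ in a given bounded set.

Let $B_1,B_2$ be the matrices multiplying $g$ in \eqref{GODE} for $U=1$ and $U=i$. Then $[B_1,[B_1,B_2]]=\mu^2B_2$ and $[B_2,[B_2,B_1]]=\mu^2B_1$. Since $\mu^2\notin\R$, the real Lie algebra that they generate contains $\C B_1+\C B_2$, and so it is $\mathfrak{sl}_2(\C)$. Every element of $SL_2(\C)$ is thus a finite product of matrices $e^{sB_j}$ with $s\in\R$. Hence a smooth compactly supported control steers \eqref{GODE} between any two matrices in any time $\sigma>0$, along a path whose image does not depend on $\sigma$.

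Steer $g_0$ to $g_\theta=\operatorname{diag}(\theta^{1/2},\theta^{-1/2})$ during $[0,\sigma]$. Put $u=0$ on $[\sigma,T-\sigma]$, and steer to $g_1$ during $[T-\sigma,T]$. On the middle interval
$$\Gamma_{g_\theta}(w)=-\frac{2\theta^2\overline w}{1+\theta^2|w|^2}.$$
The map $F_g(w)=\Gamma_g(w)\nabla w\cdot\nabla w$ is Lipschitz from bounded subsets of $X$ to $W^{1,4/3}\subset H^{1/2}$, and $\|S_t\|_{H^{1/2}\to X}\le Ct^{-3/4}$ for $t\le T$. Consider
$$w(t)=S_tw_0+\mu\int_0^tS_{t-s}F_{g(s)}(w(s))\,ds$$
on the unit ball about $S_tw_0$ in $C([0,T];X)$. The norm and the Lipschitz constant of the integral term are at most $C\theta^2+C_\theta\sigma^{1/4}$. Choosing first $\theta$ and then $\sigma$ small, we obtain a solution with $\|w(T)-S_Tw_0\|_X<\ve$.

The same formula gives $\|w(t)\|_{H^{9/4}}\le Ct^{-1/8}$. Thus $\nabla w\in L^2(0,T;L^\infty)$ and $F_g(w)\in L^2(0,T;H^1)$. Linear theory gives $w\in L^2(0,T;H^3)\cap H^1(0,T;H^1)$, so $m=\Pi(gw)$ is regular.
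\end{proof}

We say that $w$ \emph{focuses at} $y\in\Ob$ if $g_nw\to\delta_y$ in $C^2(\Ob)^*$ for some admissible M\"obius steps $g_n$. In that case $S_t\delta_y\in\mathcal R_t(w)$ for all $t>0$.

\begin{Lem}\label{FOCUS}
A function $w\in X\cap C^\infty(\Ob)$ focuses at $y$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\nabla w(y)=0$, and $h=w(y)-w$ satisfies $\re h\ge c|h|>0$ on $\Ob\setminus\{y\}$.
\item $w$ is real, $y\in\Omega$ is a nondegenerate critical point, and no other critical point in $\Ob$ has the value $w(y)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Let $v=1/(h+\ve)$. Then $\re v\ge c|v|$ and $|v|\ge(C|x-y|^2+\ve)^{-1}$, so $\int|v|\to\infty$ as $\ve\downarrow0$. Outside any neighbourhood of $y$ the function $v$ stays bounded. Hence $v/\int v\to\delta_y$.

(ii) Let $v=1/(w-w(y)-i\ve)$. The function $\ell=\log(w-w(y)-i\ve)$ is bounded in $L^1$. Near any other point of the level set there is a smooth vector field $Y$, tangent to $\partial\Omega$, with $Yw=1$. At boundary points this uses the Neumann condition. There $v=Y\ell$ is bounded in $(C^1)^*$.

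Near $y$ take Morse coordinates, in which $w-w(y)=q(x)=\pm x_1^2\pm x_2^2$. Then $x_jv=\pm\frac12\partial_j\ell$ is also bounded in $(C^1)^*$. Taylor's formula for the test function gives $v=c_\ve\delta_y+O(1)$ in $C^2(\Ob)^*$. Here $c_\ve$ is a fixed positive multiple of $\int\chi(|x|)(q-i\ve)^{-1}dx$, and $\chi$ is a cutoff. The angular integral at radius $r$ is $2\pi/(\pm r^2-i\ve)$ at an extremum and $2\pi i/\sqrt{r^4+\ve^2}$ at a saddle. In both cases $|c_\ve|\to\infty$, and $v/c_\ve\to\delta_y$.
\end{proof}

\section{The Radial Problem in the Plane}

In this section $S_tf=G_t*f$ on $\R^2$, where $G_t=(4\pi\mu t)^{-1}e_t$ and $e_t=e^{-|x|^2/(4\mu t)}$. Let $\mathcal E$ be the space of continuous radial functions with a limit at infinity for which all the norms
$$|f|_k=|f(\infty)|+\sup\,\langle x\rangle^k|f-f(\infty)|$$
are finite. Admissible steps act continuously on $\mathcal E$. Let $\mathcal K$ be the closure in $\mathcal E$ of the outputs of admissible programs that begin with a heat step and are applied to the Dirac mass $\delta$. It is invariant under admissible steps.

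Suppose that a radial function $v$, possibly singular at $0$, has finite norms
$$\|v\|_k=|v(\infty)|+\int\min(|x|,1)\langle x\rangle^k|v-v(\infty)|\,dx.$$
Its finite part is defined by $\langle\Pf v,\varphi\rangle=\int v\,(\varphi-\varphi(0)\mathbf 1_{|x|<1})\,dx$. We have $|S_t\Pf v|_k\le C\|v\|_k$, locally uniformly in $t>0$. If $v$ is locally integrable, then $v=\Pf v+(\int_{|x|<1}v)\delta$.

\begin{Def}
Such a function $v$ is \emph{free} if $S_t\Pf v+MG_t\in\mathcal K$ for all $t>0$ and $M\in\C$. A function $h\in\mathcal E$ is \emph{exposed} if it is smooth, $\Delta h(0)\ne0$, and $h(x)\ne h(0)$ for $0<|x|\le\infty$.
\end{Def}

Thus a free function is one to which an arbitrary point mass can be added. Freeness is preserved by invertible affine maps and by limits in the norms $\|\cdot\|_k$. If $F\in\mathcal E$ is smooth, then
\begin{equation}\label{QUOT}
(F+ze_t)-(F(0)+z)=(1-e_t)(R-z),\qquad R=\frac{F-F(0)}{1-e_t}.
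\end{equation}
The range of $R$ on $0\le|x|\le\infty$ is a curve of zero area. So $F+ze_t$ is exposed for almost every $z\in\C$.

\begin{Lem}\label{INV}
If $h\in\mathcal K$ is exposed, then $1/(h-h(0))$ is free.
\end{Lem}

\begin{proof}
Inversion produces a logarithmically divergent mass at the origin. We cancel it by reversing the sign of its innermost part.

\noindent Step 1: \textit{A step that reverses the mass of a Gaussian.} Put $Z(p)=\int G_1(1-pG_1)^{-1}dx$. For $p=-4\pi\mu e^{a/\mu}$ with $a>0$, the denominator is $1+e^{(a-|x|^2/4)/\mu}$. It does not vanish, because $\re(1/\mu)>0$. Integration in $|x|^2$ gives
$$Z(p)=e^{-a/\mu}\Big(\frac a\mu+\operatorname{Log}(1+e^{-a/\mu})\Big).$$
Since $\mu\notin\R$, this winds around zero infinitely often as $a\to\infty$. Fix such a $p_0$ with $Z(p_0)<0$, and put $A=1-1/Z(p_0)>1$. The function $Z$ is holomorphic and nonconstant near $p_0$.

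\noindent Step 2: \textit{Rescaling.} We may assume that $h=|x|^2+O(|x|^4)$. For small $\tau>0$ let $L=\pi\log(1/\tau)$ and
$$v=\frac1{h+\tau^A}-\frac1{h(\infty)+\tau^A}\in\mathcal K.$$
Then $|v|\le C_k\langle x\rangle^{-k}(|x|^2+\tau^A)^{-1}$, and
$$\int_{|x|<1}v=AL+O(1),\qquad\int_{|x|<\sqrt\tau}v=(A-1)L+O(1).$$
The function $V(x)=\frac{\tau}{(A-1)L}v(\sqrt\tau x)$ satisfies $|V|\le C/(L|x|^2)$ and $\int_{|x|<1}V=1+O(1/L)$. Hence $H=S_1V$ satisfies $|H-G_1|\le CL^{-1}\langle x\rangle^{-2}$. For $p$ in a small disc about $p_0$, the function
$$\widetilde v=\frac{(A-1)L}{\tau}\,\frac{H}{1-pH}\Big(\frac{\cdot}{\sqrt\tau}\Big)=S_\tau v+b,\qquad b=\frac{(A-1)L}{\tau}\,\frac{pH^2}{1-pH}\Big(\frac\cdot{\sqrt\tau}\Big),$$
is obtained from $S_\tau v$ by an admissible step. Thus $\widetilde v\in\mathcal K$.

Since $|H|\le C\langle x\rangle^{-2}$, we have $\int|x||b|\le CL\sqrt\tau$. For $|x|\ge1$ we have $|b|\le C\tau|S_\tau v|^2\le C_k\tau\langle x\rangle^{-k}$. So $\|b\|_k\to0$ as $\tau\to0$.

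\noindent Step 3: \textit{Adjusting the mass.} Uniformly in $p$,
$$\frac1L\int_{|x|<1}(v+b)\longrightarrow A+(A-1)(Z(p)-1)=1+(A-1)Z(p).$$
The limit vanishes at $p_0$. Given $M$, Hurwitz's theorem provides $p=p(\tau)$ for which $\int_{|x|<1}(v+b)=M$. With this choice
$$S_t\widetilde v=S_{t+\tau}\Pf v+S_t\Pf b+MG_t+(G_{t+\tau}-G_t)\int_{|x|<1}v.$$
The last term is $O(\tau L)$, and $v\to1/h-1/h(\infty)$ in each $\|\cdot\|_k$. Letting $\tau\to0$ shows that $1/h-1/h(\infty)$ is free.
\end{proof}

\begin{Lem}\label{KICK}
If $h\in\mathcal K$ is exposed, then $h$ is free.
\end{Lem}

\begin{proof}
Assume that $h(0)=0$, and put $F_t=S_t\Pf(1/h)$. We use the point mass from Lemma \ref{INV} to create a zero at the origin, and then invert a second time. For every $z\in\C$,
$$h_{t,z}=F_t+(z-F_t(0))e_t-z$$
belongs to $\mathcal K$ and vanishes at $0$. By \eqref{QUOT} it has the form $(1-e_t)(R_t-z)$, with $R_t$ independent of $z$, and it is exposed for almost every $z$. For these $z$, Lemma \ref{INV} shows that $1/h_{t,z}$ is free.

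Let $0<r<1$ with $r\sup|h|<1/2$, and let $t\le r^2$. The mean of $|R_t(x)-z|^{-1}$ over $|z|<r$ is at most $2/r$. Also $|1-e_t|^{-1}\le C(1+t/|x|^2)$. We can therefore choose $z=z(t,r)$ with $|z|<r$ such that $1/h_{t,z}$ is free and
$$\int_{|x|<r}\frac{|x|}{|h_{t,z}|}\,dx\le\frac Cr\int_{|x|<r}|x|\Big(1+\frac t{|x|^2}\Big)dx\le Cr^2.$$
For fixed $r$ and $t\to0$, we have $\sup_{|x|\ge r}\langle x\rangle^k|F_t-1/h|\to0$ and $F_t(0)=O(t^{-3/2})$. Hence, uniformly in $|z|<r$,
$$\sup_{|x|\ge r}\langle x\rangle^k\Big|\frac1{h_{t,z}}-\frac h{1-zh}\Big|\longrightarrow0.$$
It follows that $\limsup_{t\to0}\|1/h_{t,z}-h\|_k\le C_kr$. Thus $h$ is a limit of free functions.
\end{proof}

\begin{Pro}\label{MOM}
For each $N\ge1$ there are programs $\mathsf P_\zeta$, indexed by $\zeta=(\zeta_0,\dots,\zeta_{N-1})$ near $0\in\C^N$, with the following properties. They begin with a heat step, and their heat times do not depend on $\zeta$. Their M\"obius steps fix $0$ and depend holomorphically on $\zeta$. They are admissible for $\delta$, and $f_\zeta=\mathsf P_\zeta\delta$ satisfies
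$$\int_{\R^2}|x|^{2k}f_\zeta\,dx=\zeta_k,\qquad0\le k<N.$$
\end{Pro}

\begin{proof}
We first show that $\sum_{j=1}^nz_jG_{t_j}\in\mathcal K$ whenever $z_j\in\C$ and $t_1>\dots>t_n>0$. This is clear for $n=1$. By induction $h=\sum_{j<n}z_jG_{t_j-t_n}\in\mathcal K$, and by \eqref{QUOT} it is exposed for almost every $z_1$. Lemma \ref{KICK} gives $S_{t_n}h+z_nG_{t_n}\in\mathcal K$, and closure covers the remaining $z_1$. Taking difference quotients in time, we obtain $f^*=\Delta^NG_1\in\mathcal K$.

To an input $f$ near $f^*$ with $f(\infty)=0$, apply successively the maps
$$f\mapsto S_1\frac{f}{1-p_jf},\qquad j=1,\dots,N.$$
Let $\mathfrak m(f,p)\in\C^N$ be the vector of the $N$ moments of the output. Then $\mathfrak m(f^*,0)=0$. We claim that $\partial_p\mathfrak m(f^*,0)$ is invertible.

The derivative of the output with respect to $p_j$ is $S_{N+1-j}[(\Delta^NG_j)^2]$. With $\sigma=j\mu$, its Fourier transform is $(2\pi)^{-2}e^{-(N+1)\mu|\xi|^2}$ times
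\begin{align*}
&e^{\sigma|\xi|^2/2}\int\big|\tfrac\xi2+\omega\big|^{2N}\big|\tfrac\xi2-\omega\big|^{2N}e^{-2\sigma|\omega|^2}d\omega\\
&\qquad=e^{\sigma|\xi|^2/2}\sum_{l=0}^N\binom Nl^2\big|\tfrac\xi2\big|^{4l}\int|\omega|^{4(N-l)}e^{-2\sigma|\omega|^2}d\omega
=\sigma^{-2N-1}\sum_{k\ge0}b_k\sigma^k|\xi|^{2k}.
\end{align*}
For the first equality we regarded $\xi,\omega$ as complex numbers and expanded $|(\xi^2/4-\omega^2)^N|^2$. The numbers $b_k$ are positive and independent of $\sigma$. The moments are related to the first $N$ coefficients of this series by an invertible triangular matrix independent of $j$. The claim follows because the Vandermonde matrix $((j\mu)^k)$ is invertible.

Choose an actual output $f$ of a program close to $f^*$. Translations commute with $S_t$, so we may subtract the value at infinity after each step and assume that all M\"obius steps fix $0$. The holomorphic map $\mathfrak m(f,\cdot)$ has a nondegenerate zero near $p=0$. Its local inverse $p(\zeta)$ defines $\mathsf P_\zeta$.
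\end{proof}

\section{Controllability from a Point Mass}

\subsection{Transfer to the Domain}
Let $y\in\Ob$. Put $\vartheta=1$ if $y\in\Omega$, and $\vartheta=1/2$ if $y\in\partial\Omega$. Multiply all heat times of $\mathsf P_\zeta$ by $\ve^2$, and apply the resulting program on $\Omega$ to $\vartheta\ve^2\delta_y$. Call the output $w_{\ve,\zeta}$.

\begin{Lem}\label{PLANT}
For small $\ve$ and all $\zeta$ in a fixed neighbourhood of $0$ this program is admissible. The following hold uniformly in $\zeta$, for $\varphi\in C^\infty(\Ob)$.
\begin{enumerate}[label=(\roman*)]
\item If $y\in\Omega$, then
$$\int_\Omega w_{\ve,\zeta}\,\varphi=\sum_{k<N}\frac{\ve^{2k+2}\zeta_k}{4^k(k!)^2}\Delta^k\varphi(y)+O\big(\ve^{2N+2}\|\varphi\|_{C^{2N}}\big).$$
\item If $y\in\partial\Omega$, $N=2$ and $\frac{\partial\varphi}{\partial\eta}=0$, then $\int_\Omega w_{\ve,\zeta}\,\varphi=\frac12\ve^2\zeta_0\varphi(y)+O(\ve^3)$. If also $\varphi(y)=0$, the integral equals $\frac18\ve^4\zeta_1\Delta\varphi(y)+O(\ve^5)$.
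\end{enumerate}
\end{Lem}

\begin{proof}
\noindent Step 1: \textit{Coordinates.} If $y\in\Omega$, put $\Theta(x)=y+x$ and $\rho=1$. If $y\in\partial\Omega$, let $\Theta$ be a conformal boundary chart on an upper half-disc, smooth up to the diameter, with $\Theta(0)=y$ and $|\Theta'(0)|=1$. After composition with $z/(1+cz)$ for a real $c$, the function $\rho=|\Theta'|^2$ satisfies $\partial_1\rho(0)=0$. Extend $\rho$ evenly in $x_2$ to a small disc, and by $1$ outside it.

In both cases $\frac12\le\rho\le2$ and $\rho=1+c'|x_2|+O(|x|^2)$. So $\rho_\ve=\rho(\ve\,\cdot)$ satisfies
\begin{equation}\label{RHO}
|\rho_\ve-1|\le C\ve|x|,\qquad|\rho_\ve(x_1,x_2)-\rho_\ve(-x_1,x_2)|\le C\ve^2|x|^2 .
\end{equation}

\noindent Step 2: \textit{Variable coefficients in the plane.} Let $L^2_k$ and $H^2_k$ carry the weight $\langle x\rangle^k$. Fix $\theta\in(\frac\pi2+|\arg\mu|,\pi)$ and the contour $\mathcal C=\{1+re^{\pm i\theta}:r\ge0\}$. For measurable $\frac12\le\varrho\le2$ and $z\in\mathcal C$,
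$$\Big|z\int\varrho|v|^2+\int|\nabla v|^2\Big|\ge c\|v\|_{H^1}^2.$$
This coercivity survives conjugation by $(R^2+|x|^2)^{k/2}$ for large $R$. Thus $R_\varrho(z)=(z\varrho-\Delta)^{-1}$ maps $L_k^2$ to $H_k^2$ with norm at most $C_k|z|$. The semigroup of $\mu\varrho^{-1}\Delta$ is
$$S^\varrho_tf=\frac1{2\pi i}\int_{\mathcal C}e^{\mu tz}R_\varrho(z)(\varrho f)\,dz,$$
and $e^{\mu tz}$ decays exponentially along $\mathcal C$. We have $R_\varrho-R_{\tilde\varrho}=zR_\varrho(\tilde\varrho-\varrho)R_{\tilde\varrho}$. If $|\varrho-\tilde\varrho|\le d\langle x\rangle^2$, it follows for fixed $t>0$ that
\begin{equation}\label{STAB}
\|S_t^\varrho f\|_{H^2_k}\le C\|f\|_{L^2_k},\qquad\|(S_t^\varrho-S_t^{\tilde\varrho})f\|_{H^2_k}\le Cd\|f\|_{L^2_{k+2}}.
\end{equation}
The bounds $C$ and $Cd$ also hold for $f=\delta$, where $\varrho\delta$ means $\delta$. Indeed $E=(1-\Delta)^{-1}\delta$ lies in every $L^2_k$, and $R_\varrho\delta=E+R_\varrho((1-z\varrho)E)$. The term $E$ contributes nothing to the contour integral.

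Run $\mathsf P_\zeta$ on $\delta$ with $S_t^{\rho_\ve}$ in place of $S_t$, and call the output $f_{\ve,\zeta}$. M\"obius steps fixing $0$ are locally Lipschitz in the weighted supremum norms. Induction over the steps, using \eqref{RHO} and \eqref{STAB}, shows that the program is admissible for small $\ve$. It also gives, in every weighted supremum norm,
\begin{equation}\label{ODD}
f_{\ve,\zeta}=f_\zeta+O(\ve),\qquad f_{\ve,\zeta}(x_1,x_2)-f_{\ve,\zeta}(-x_1,x_2)=O(\ve^2).
\end{equation}
All the intermediate states are even in $x_2$.

\noindent Step 3: \textit{Cutoff.} Let $\chi$ be a radial cutoff with small support, equal to $1$ near $0$. For $f$ even in $x_2$, define $I_\ve f$ on $\Omega$ by $(I_\ve f)(\Theta(x))=\chi(x)f(x/\ve)$, extended by zero. In particular $I_\ve\delta=\vartheta\ve^2\delta_y$.

Let $f$ be $\delta$, or bounded in every $L^2_k$, and put $v=R_{\rho_\ve}(z)(\rho_\ve f)$. Then $I_\ve v$ solves the Neumann problem for $z-\ve^2\Delta$ with right-hand side $I_\ve f$, up to a commutator supported where $\nabla\chi\ne0$. The $L^2$ norm of this commutator is at most $C_k|z|^2\ve^k$ for every $k$. Integration over $\mathcal C$ gives
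$$S_{\ve^2t}I_\ve f=I_\ve S_t^{\rho_\ve}f+O(\ve^k)\quad\text{in }L^\infty(\Omega),\text{ for every }k.$$
The M\"obius steps also commute with $I_\ve$ up to such errors, and $\|S_{\ve^2t}\|_{L^\infty\to L^\infty}\le C\ve^{-2}$. By induction the program on $\Omega$ is admissible, and $w_{\ve,\zeta}=I_\ve f_{\ve,\zeta}+O(\ve^k)$ for every $k$. Thus
$$\int_\Omega w_{\ve,\zeta}\,\varphi=\vartheta\ve^2\int_{\R^2}f_{\ve,\zeta}(x)\,(\chi\rho\widetilde\varphi)(\ve x)\,dx+O(\ve^k\|\varphi\|_{L^\infty}),$$
where $\widetilde\varphi=\varphi\circ\Theta$, extended evenly in the boundary case.

In case (i) we have $f_{\ve,\zeta}=f_\zeta$, and the assertion is the Taylor expansion of the circular means of $\varphi$. The first assertion of (ii) follows from \eqref{ODD}. If $\varphi(y)=0$, the Neumann condition gives
$$\chi\rho\widetilde\varphi=b_0x_1(1+c'|x_2|)+b_1x_1^2+b_2x_2^2+O(|x|^3),\qquad2(b_1+b_2)=\Delta\varphi(y).$$
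The first term is odd in $x_1$, so by \eqref{ODD} it contributes $O(\ve^5)$. The next two terms contribute $\frac14\ve^4(b_1+b_2)\zeta_1+O(\ve^5)$.
\end{proof}

\subsection{Small-Time Controllability}
In this subsection all $\lambda_j$ are assumed to be simple.

\begin{Pro}\label{POINT}
If $w$ focuses at a cyclic point $y\in\Omega$, then $\mathcal R_T(w)=X$ for every $T>0$.
\end{Pro}

\begin{proof}
Given $c_0,\dots,c_{N-1}\in\C$, take $\zeta_k=4^k(k!)^2c_k\ve^{2N-1-2k}$. By Lemma \ref{PLANT}(i),
$$\ve^{-2N-1}w_{\ve,\zeta}\longrightarrow\sum_{k<N}c_k\Delta^k\delta_y\quad\text{in }C^{2N}(\Ob)^*.$$
The left side belongs to $\mathcal R_{d\ve^2}(w)$, where $d$ is the duration of $\mathsf P_\zeta$. Apply $S_{T-d\ve^2}$ and let $\ve\to0$. This shows that $\mathcal R_T(w)$ contains the linear span of the functions $\partial_t^kS_t\delta_y|_{t=T}$, $k\ge0$.

If $\ell\in X^*$ annihilates this span, then by analyticity $\sum_je^{-\mu\lambda_jt}\phi_j(y)\ell(\phi_j)=0$ for all $t>0$. Letting $t\to\infty$ gives successively $\ell(\phi_j)=0$ for every $j$. So the span is dense.
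\end{proof}

We next find open sets of states with a similar property. Say that $f\in C(\Ob)$, smooth near $y\in\Omega$, has a \emph{peak} at $y$ if
\begin{gather*}
\nabla f(y)=0,\qquad\re(f(y)-f(x))\ge c|x-y|^2\ \text{ on }\Ob\text{ for some }c>0,\\
\nabla(D^2f\cdot D^2f)(y)\ \text{ and }\ \nabla(D^3f\cdot D^3f)(y)\ \text{ are linearly independent in }\C^2.
\end{gather*}
Among functions with $\nabla f(y)=0$, this property is stable under perturbations that are small in $C(\Ob)$ and in $C^4$ near $y$. For $1-|x|^2+x_1^3+x_1^3x_2$, the two vectors at the origin are $(-24,0)$ and $(0,72)$. Hence any smooth function can be given a peak at $y$ by changing it on an arbitrarily small disc. One cuts it off near $y$ and inserts a tall narrow bump of this shape.

\begin{Pro}\label{PEAK}
Let $w_*\in X$ and $\tau>0$, and suppose that $S_\tau w_*$ has a peak at a cyclic point $y$. Then $\mathcal R_t(w)=X$ for all $t>\tau$ and all $w$ in a neighbourhood of $w_*$.
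\end{Pro}

\begin{proof}
Put $f_s=S_{\tau-s}w_*$ and $q_n(s)=D^nf_s\cdot D^nf_s$. Then $(\partial_s+\mu\Delta)q_n=2\mu q_{n+1}$. By interior regularity, $S_s(f_s^2)$ therefore has the Taylor series $\sum_n(2\mu s)^nq_n(0)/n!$ as $s\downarrow0$, in $C^\infty$ near $y$. Since $\nabla f_0(y)=0$,
$$\Xi(s):=\nabla S_s(f_s^2)(y)=2\mu^2s^2\,\nabla q_2(0)(y)+\tfrac43\mu^3s^3\,\nabla q_3(0)(y)+O(s^4).$$
So $\Xi(2s)$ and $\Xi(s)$ are independent for some $s\in(0,\tau/2)$.

Write $M_pv=v/(1-pv)$, and consider $S_sM_{p_2}S_sM_{p_1}S_{\tau-2s}w$. At $(w,p)=(w_*,0)$ its gradient at $y$ vanishes, and the derivatives of that gradient in $p_1,p_2$ are $\Xi(2s),\Xi(s)$. By the implicit function theorem, for each $w$ near $w_*$ there is a small $p$ for which the gradient is zero. The output then has a peak at $y$, so it focuses at $y$ by Lemma \ref{FOCUS}(i). Proposition \ref{POINT} and \eqref{TRANS} give the result.
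\end{proof}

\section{Global Controllability and Tracking}

\subsection{Starting from an Arbitrary Nonconstant State}
The long-time flow leads to $\phi_1$, which focuses only at the boundary. There Lemma \ref{PLANT} controls just two moments. They are enough to produce a state that focuses in the interior.

\begin{Pro}\label{GLOB}
Under (D1)--(D3), $\mathcal R(w)=X$ for every nonconstant $w\in X$.
\end{Pro}

\begin{proof}
\noindent Step 1: \textit{Reaching $\phi_1$.} Subtract the mean of $w$, and let $c_k\phi_k$ be its first nonzero mode. Then $c_k^{-1}e^{\mu\lambda_kt}S_tw\to\phi_k$, so $\phi_k\in\mathcal R(w)$. If $k\ge2$, then by (D3)
$$\int_\Omega\frac{\phi_k}{1-p\phi_k}\,\phi_1=\sum_{n\ge1}p^{n-1}\int_\Omega\phi_k^n\phi_1\ne0$$
for some small $p$. Repeating the argument gives $\phi_1\in\mathcal R(w)$.

\noindent Step 2: \textit{Reaching three modes.} By (D2) and Lemma \ref{FOCUS}(i), $\phi_1$ focuses at $x_*$. Hence the nonconstant states $w_{\ve,\zeta}$ with $y=x_*$ and $N=2$ lie in $\mathcal R(w)$. The function $\psi=\phi_1/\phi_1(x_*)-\phi_2/\phi_2(x_*)$ has $\psi(x_*)=0$ and $\Delta\psi(x_*)=\lambda_2-\lambda_1$. Lemma \ref{PLANT}(ii) gives
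$$\Big(\frac{2}{\ve^2\phi_1(x_*)}\int w_{\ve,\zeta}\phi_1,\ \frac{8}{\ve^4(\lambda_2-\lambda_1)}\int w_{\ve,\zeta}\psi\Big)=\zeta+O(\ve).$$
Fix a small $\ve$ and put $c_j(\zeta)=\int w_{\ve,\zeta}\phi_j$. The holomorphic map $(c_1,c_2)$ then has a nondegenerate zero $\zeta^0$. Let $k\ge3$ be the first positive index with $c_k(\zeta^0)\neq0$.

Given $a\in\R^2$ and large $t$, choose $\zeta(t)$ near $\zeta^0$ with
$$c_j(\zeta(t))=a_jc_k(\zeta^0)e^{-\mu(\lambda_k-\lambda_j)t},\qquad j=1,2.$$
Then $|\zeta(t)-\zeta^0|\le Ce^{-\alpha(\lambda_k-\lambda_2)t}$. For $2<j<k$ it follows that $e^{\mu(\lambda_k-\lambda_j)t}c_j(\zeta(t))\to0$. Subtract the mean of $w_{\ve,\zeta(t)}$, apply $c_k(\zeta^0)^{-1}e^{\mu\lambda_kt}S_t$, and let $t\to\infty$. We obtain
\begin{equation}\label{THREE}
\psi_a:=a_1\phi_1+a_2\phi_2+\phi_k\in\mathcal R(w)\qquad\text{for all }a\in\R^2 .
\end{equation}

\noindent Step 3: \textit{The surface $\Phi=(\phi_1,\phi_2,\phi_k)$ is curved.} Near $x_*$ use arclength $s$ along the boundary and the distance $n$ to it. Let $\kappa$ be the curvature, $\gamma(s)=\Phi(s,0)$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_k)$. The Neumann condition gives $\Phi_n=nB$ with $B$ smooth. In these coordinates
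$$\Delta=\partial_n^2-\frac\kappa{1-\kappa n}\partial_n+\Big(\frac1{1-\kappa n}\partial_s\Big)^2.$$
The equation $\Delta\Phi=-\Lambda\Phi$ and its normal derivative give, at $n=0$,
\begin{equation}\label{BDRY}
B=-\Lambda\gamma-\gamma'',\qquad2B_n=\kappa B-2\kappa\gamma''-\kappa'\gamma'.
\end{equation}
Put $Z=\Phi_s\times B$. By (D2), its third component at $x_*$ is $Z_3=-\partial_s\phi_2\,\partial_n^2\phi_1\ne0$. Also by (D2), $\gamma'$ and $\gamma''$ are independent near $x_*$.

The map $F=(\phi_1,\phi_2)$ has Jacobian $nZ_3$. In the coordinates $(\phi_2,n)$, the function $\phi_1$ is therefore strictly monotone in $n\ge0$. Thus $F$ is injective near $x_*$. Since the maximum of $\phi_1$ is unique, there is a small disc about $x_*$ whose intersection $O$ with $\Omega$ satisfies
\begin{equation}\label{INJ}
x\in\Ob,\quad y\in O,\quad F(x)=F(y)\quad\Longrightarrow\quad x=y.
\end{equation}
Write $\phi_k=h\circ F$ on $O$. We claim that $\det D^2h\not\equiv0$.

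Otherwise the second fundamental form of $\Phi$ is degenerate throughout $O$. Since $Z\cdot\Phi_{nn}=nZ\cdot B_n$ and $Z\cdot\Phi_{sn}=nZ\cdot B_s$, this means that
\begin{equation}\label{DEV}
(Z\cdot\Phi_{ss})(Z\cdot B_n)=n\,(Z\cdot B_s)^2 .
\end{equation}
By (D1) there is a boundary arc adjacent to $O$ on which $\kappa\ne0$. There \eqref{BDRY} gives $Z\cdot B_n=-\kappa Z\cdot\gamma''$, and so \eqref{DEV} forces $Z\cdot\gamma''=0$. Both factors on the left of \eqref{DEV} now vanish at $n=0$, and hence $Z\cdot B_s=0$ on the arc.

It follows that $Z_s$ is orthogonal to $\gamma'$ and $B$. So $Z$ has a constant direction $Z_0$ along the arc. By \eqref{BDRY}, $\Lambda Z_0\cdot\gamma=0$ there. Hence $\Lambda Z_0$, like $Z_0$, is orthogonal to $\gamma'$ and $\gamma''$. Thus $Z_0$ is an eigenvector of $\Lambda$, that is, a coordinate direction. One of the three eigenfunctions then vanishes on the arc, which is impossible. This proves the claim.

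\noindent Step 4: \textit{Focusing in the interior.} By Step 3, the map $y\mapsto a=-\nabla h(F(y))$ is a diffeomorphism from some nonempty open subset of $O$ onto an open set $\mathcal A\subset\R^2$. Its inverse $y(a)$ is a nondegenerate critical point of $\psi_a$. Put $H(a,x)=\psi_a(x)-\psi_a(y(a))$. By \eqref{INJ},
$$\nabla_aH(a,x)=F(x)-F(y(a))\ne0\qquad\text{for }x\ne y(a).$$
Apply the parametric form of Sard's theorem on $\{(a,x)\in\mathcal A\times\Omega:x\ne y(a)\}$ and on $\mathcal A\times\partial\Omega$. It shows that for almost every $a$, the point $y(a)$ is the only critical point of $\psi_a$ on its level. Also $y(a)$ is cyclic for almost every $a$. For such an $a$, Lemma \ref{FOCUS}(ii) and Proposition \ref{POINT} give $\mathcal R(\psi_a)=X$. The result follows from \eqref{THREE} and \eqref{TRANS}.
\end{proof}

\subsection{Tracking}
A pattern will be displayed by switching the field off, and then rewritten in a much shorter time. Let $\Psi_t$ be the local flow in $X$ of \eqref{WEQ} with $g$ equal to the identity, which corresponds to $u=0$.

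\begin{Lem}\label{HOLD}
Assume that all $\lambda_j$ are simple. Let $f\in X\cap C^\infty(\Ob)$ have a peak at a cyclic point $y$, and let $\ve>0$. For all sufficiently small $d,\tau>0$ there is a nonempty open set $V\subset X$ such that every $w\in V$ satisfies
$$\sup_{0\le t\le d}\|\Psi_tw-f\|_X<\ve,\qquad\mathcal R_{2\tau}(w')=X\ \text{ for all }w'\text{ near }\Psi_dw.$$
\end{Lem}

\begin{proof}
Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $y$. Put $f^a=f+\chi(x)\,a\cdot(x-y)$ for $a\in\C^2$ with $|a|\le r$. The local solutions $\Psi_tf^a$ have gradients bounded in every $L^p$ with $p<\infty$. Interior $L^p$ and Schauder estimates then bound all their derivatives near $y$, up to $t=0$. Thus $S_\tau\Psi_df^a\to f^a$ as $d,\tau\to0$, in $X$ and in $C^4$ near $y$, uniformly in $a$.

For small $d,\tau$, Brouwer's theorem applied to $a\mapsto a-\nabla(S_\tau\Psi_df^a)(y)$ gives an $a$ for which this gradient vanishes. If $r$ was chosen small, then $S_\tau\Psi_df^a$ has a peak at $y$. By Proposition \ref{PEAK} and the continuity of $\Psi$, a small neighbourhood of $f^a$ serves as $V$.
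\end{proof}

\begin{proof}[Proof of Theorems \ref{MAIN} and \ref{SMALL}]
\noindent Step 1: \textit{The waiting time.} Write $m_0=\Pi(g_0w_0)$. We claim that for some $T_0$,
\begin{equation}\label{WAIT}
\mathcal R_t(w_0)=X\qquad\text{for all }t>T_0 .
\end{equation}
In Theorem \ref{SMALL} we can take $w_0=\tan(\theta/2)$. Then \eqref{WAIT} holds with $T_0=0$ by Lemma \ref{FOCUS}(ii) and Proposition \ref{POINT}.

In Theorem \ref{MAIN}, Lemma \ref{HOLD} provides some $\tau>0$ and a nonempty open set of states $w'$ with $\mathcal R_{2\tau}(w')=X$. By Proposition \ref{GLOB}, a program of some duration $T_1$ takes $w_0$ into this set. Since every $S_t$ has dense range, \eqref{WAIT} holds with $T_0=T_1+2\tau$.

\noindent Step 2: \textit{Construction of the control.} The maps $\Pi(f)$, with $f\in C_c^\infty(\Omega;\C)$ having a peak at a cyclic point, are dense in $L^2(\Omega;\mathbb S^2)$. Given a small $\sigma>0$, partition $[T_0+\sigma,T]$ into finitely many intervals $I_j$, and choose such functions $f_j$, so that
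$$\sum_j\int_{I_j}\|\Pi(f_j)-m_d(t)\|_{L^2}^2\,dt<\sigma.$$
Divide $I_j$ into equal cycles of length $d_j+2\tau_j$, where $\tau_j=\sigma d_j$. Take the cycles so short that Lemma \ref{HOLD} applies to $f_j$ with accuracy $\sigma$, and let $V_j$ be the resulting open set.

By \eqref{WAIT} and Proposition \ref{REAL}, we can reach $\Pi(V_1)$ at time $T_0+\sigma$. In a cycle that starts in $\Pi(V_j)$, put $u=0$ for the time $d_j$. During this time $|m-\Pi(f_j)|\le C\sigma$. By Lemma \ref{HOLD} and Proposition \ref{REAL}, the remaining time $2\tau_j$ suffices to reach the open set at which the next cycle must start. In the last cycle we use this time to come within $\sigma$ of $m_\Omega$ in $H^2$ instead.

The concatenated control lies in $\mathcal U_T$, and the solution is regular. The rewriting intervals have total length at most $2\sigma T$, and $|m-m_d|\le2$ everywhere. So the left side of \eqref{TRACK} is at most $C(\Omega,T)\sqrt\sigma$.
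\end{proof}

\begin{proof}[Proof of Corollary \ref{OPT}]
The lower bound follows from $|m|=1$. For the upper bound, choose measurable unit vector fields that are pointwise nearest to $m_d$ and $m_\Omega$. Approximate the second in $L^2$ by an element of $\mathcal N$, and apply \eqref{TRACK}. Let $\nu\to0$ with the control fixed, and then let the approximation errors tend to zero.
\end{proof}

\section{Genericity of the Conditions on the Domain}

We use the following theorem from \cite{HS}; see also \cite{Ban}. \emph{On a smooth bounded simply connected planar domain, an eigenfunction for the first positive Neumann eigenvalue has no interior critical point.} Its only role is to place the maximum of $\phi_1$ on the boundary.

On $\mathbb D$ the eigenvalue problem is $-\Delta\phi=\lambda\rho\phi$, with $\rho=|\Theta'|^2$. For $f$ holomorphic near $\overline{\mathbb D}$, replacing $\Theta'$ by $\Theta'e^{tf/2}$ changes $\rho$ to $\rho e^{t\re f}$. The $t$-derivative of a real quantity at $t=0$ is the real part of an expression that is complex linear in $f$. We mark this expression with a dot. If it is nonzero for some $f$, the quantity is not locally constant. For a simple eigenvalue,
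\begin{equation}\label{VAR}
(\Delta+\lambda\rho)\dot\phi=-(\lambda f+\dot\lambda)\rho\phi,\qquad\frac{\partial\dot\phi}{\partial\eta}=0,\qquad\frac{\dot\lambda}{\lambda}=2\int\rho\phi\dot\phi=-\int\rho f\phi^2.
\end{equation}
Near the circle write $z=e^{is-y}$ with $y\ge0$. Put
$$r=\rho e^{-2y},\qquad q=\lambda r\phi,\qquad\gamma=\phi|_{y=0},\qquad\mathcal D=\partial_y-i\partial_s.$$
In these coordinates the equation is $\mathcal D\overline{\mathcal D}\phi=-q$.

\begin{Lem}\label{WKB}
Let $\lambda>0$ be simple and $f=z^n$. As $n\to\infty$, the function $e^{-ins}\dot\gamma$ has an asymptotic expansion $\sum_{j\ge2}n^{-j}a_j(s)$ in $C^\infty$. Here $a_2=q/2$, and $a_j$ is a linear combination, with smooth coefficients, of derivatives of $q$ of order at most $j-2$. Moreover,
\begin{equation}\label{DER}
\dot\gamma'=ie^{ins}\Big(\frac q{2n}+\frac{\overline{\mathcal D}q}{4n^2}+\frac{\overline{\mathcal D}{}^2q+3\lambda rq}{8n^3}+O(n^{-4})\Big).
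\end{equation}
\end{Lem}

\begin{proof}
Integration by parts in $s$ shows that $\int\rho z^n\phi^2$ decays faster than any power of $n$. Insert $\dot\phi=z^nA$ with $A\sim\sum_{j\ge1}n^{-j}A_j$ into \eqref{VAR}. The equation becomes
$$2\mathcal DA_1=q,\qquad2\mathcal DA_{j+1}=(\overline{\mathcal D}\mathcal D+\lambda r)A_j.$$
The boundary condition $A_y=nA$ becomes $A_1=0$ and $A_{j+1}=\partial_yA_j$ at $y=0$. These relations determine the Taylor series in $y$ of every $A_j$. By induction, a derivative of order $l$ of $A_j$ at $y=0$ involves derivatives of $q$ of order at most $j-2+l$.

Since $y^le^{-ny}=O(n^{-l})$, truncated and cut-off sums solve \eqref{VAR} up to any prescribed power of $1/n$, in any Sobolev norm. Elliptic estimates then justify the expansion, with $a_j=A_j|_{y=0}$.

At $y=0$ we have $\dot\gamma'=ie^{ins}\mathcal DA$ and $A_2=\overline{\mathcal D}A_1=q/2$. The recursion gives $\mathcal DA_2=\frac14\overline{\mathcal D}q+\frac12\lambda rA_1$, and then $\mathcal DA_3=\frac18\overline{\mathcal D}{}^2q+\frac38\lambda rq$ at $y=0$.
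\end{proof}

\begin{proof}[Proof of Theorem \ref{GEN}]
\noindent Step 1: \textit{Condition (D1).} Simplicity of finitely many eigenvalues is an open condition. We recall the standard argument for its density. Every smooth normal velocity $V$ of $\partial\Omega$ is produced by a variation in $\mathfrak D$. By Hadamard's formula \cite{Hen}, the first-order splitting of a multiple eigenvalue $\lambda$ is governed by the form $\int_{\partial\Omega}V(\phi_s\psi_s-\lambda\phi\psi)$ on its eigenspace, where for the moment $s$ is arclength.

Suppose that no $V$ splits $\lambda$. For orthonormal real $\phi,\psi$ in the eigenspace, $\omega=\phi+i\psi$ then satisfies $\omega_s^2=\lambda\omega^2$ on $\partial\Omega$. At a maximum of $|\omega|$ on $\partial\Omega$ we get $0=\re(\overline\omega\omega_s)=\pm\sqrt\lambda|\omega|^2$. So $\omega=0$ on $\partial\Omega$, which is impossible. Thus multiplicities can always be reduced.

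For each arc of the circle with rational angles as endpoints, the condition that its image is not a segment is open. It is dense because it holds for polynomial $\Theta$.

\noindent Step 2: \textit{The maximum of $\phi_1$.} We work near a $\Theta$ for which $\lambda_1,\lambda_2$ are simple, and fix the sign of $\phi_1$. By the hot spots theorem its maxima are those of $\gamma_1$, and $q_1>0$ near them. By \eqref{DER}, $\dot\gamma_1'\neq0$ there for large $n$. Sard's theorem, applied to the variations $f=cz^n$ with $c\in\C$, makes all the maxima of $\gamma_1$ nondegenerate after an arbitrarily small perturbation.

At two distinct maxima $s,s'$, the difference of the critical values has the variation
$$\frac{q_1(s)e^{ins}-q_1(s')e^{ins'}}{2n^2}+O(n^{-3}),$$
which is nonzero for some $n$. So on an open dense set $\gamma_1$ has a unique maximum $s_*$, with $\gamma_1''(s_*)<0$. Its variation $\dot s_*=-\dot\gamma_1'/\gamma_1''$ has exact order $1/n$.

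The value of $\partial_y^2\phi_1=-\gamma_1''-\lambda_1r\gamma_1$ at $s_*$ has the variation $-\frac12q_1e^{ins_*}+O(1/n)\ne0$. Since $\partial_s\partial_y\phi_1=0$ on the boundary, the Hessian of $\phi_1$ at its maximum is nonsingular on an open dense set.

\noindent Step 3: \textit{The function $\phi_2$ at the maximum.} Suppose that $\gamma_2'(s_*)=0$ on a nonempty open subset $\mathcal O$ of the set just obtained.

First assume that $\gamma_2(s_*)\ne0$ at some point of $\mathcal O$. At that point rescale the eigenfunctions so that $\gamma_1(s_*)=\gamma_2(s_*)=1$. Differentiation gives $\gamma_1''\dot\gamma_2'=\gamma_2''\dot\gamma_1'$ at $s_*$, for all $n$. The leading term of \eqref{DER} yields $\gamma_j''=a\lambda_jr$ for $j=1,2$, with the same $a<0$. Hence $\dot\gamma_1'/\lambda_1=\dot\gamma_2'/\lambda_2$. At $s_*$ we have $\nabla\phi_j=0$ and $\overline{\mathcal D}{}^2\phi_j=-\lambda_jr-2\gamma_j''$. Therefore
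$$\lambda_j^{-1}\big(\overline{\mathcal D}{}^2q_j+3\lambda_jrq_j\big)=\overline{\mathcal D}{}^2r+2(1-a)\lambda_jr^2.$$
The third term of \eqref{DER} now gives $\lambda_1=\lambda_2$, a contradiction.

Next assume that $\gamma_2(s_*)=0$ throughout $\mathcal O$. Let $l\ge2$ be the least order of this zero over $\mathcal O$. It is finite, because for polynomial $\Theta$ the trace $\gamma_2$ is analytic and not identically zero. Consider a $\Theta$ at which the order is $l$. By the equation and the Neumann condition, all derivatives of $q_2$ of order less than $l$ vanish at $(s_*,0)$. Lemma \ref{WKB} then gives $\dot\gamma_2^{(l-1)}(s_*)=O(n^{-3})$. But differentiating $\gamma_2^{(l-1)}(s_*)=0$ shows that this quantity equals $-\gamma_2^{(l)}(s_*)\dot s_*$, which has exact order $1/n$. This is again a contradiction.

So $\gamma_2'(s_*)\ne0$ on an open dense set. There the variation of $\gamma_2(s_*)$ is $\gamma_2'(s_*)\dot s_*+O(n^{-2})\ne0$. Hence (D2) holds on an open dense set.

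\noindent Step 4: \textit{Condition (D3).} Fix $k\ge2$. The condition is open where $\lambda_1$ and $\lambda_k$ are simple. Suppose that it fails on a nonempty open set of such $\Theta$. By orthogonality and polynomial approximation,
\begin{equation}\label{BLIND}
\int_{\mathbb D}\rho\,H(\phi_k)\,\phi_1=0\qquad\text{for all }H\in C^\infty(\R)
\end{equation}
on that set. By \eqref{DER} we may assume that $\gamma_k$ is not constant. Choose $s_0$ such that $\gamma_1(s_0)\ne0$ and $c=\gamma_k(s_0)$ is a regular value of both $\phi_k$ and $\gamma_k$. The curve $\Sigma=\{\phi_k=c\}$ is smooth and meets the circle transversally at $z_0=e^{is_0}$.

Let $Y$ be a smooth vector field, tangent to the circle, with $Y\phi_k=1$ near $\Sigma$. Vary \eqref{BLIND} with $f=1/(z-\zeta)$, where $|\zeta|>1$. For $H$ supported near $c$, integration by parts gives
$$\int\rho f\,H(\phi_k)\phi_1=\int H(\phi_k)\big(\operatorname{div}(\rho\phi_1\dot\phi_kY)-\rho\dot\phi_1\big).$$
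Letting $H$ tend to the Dirac mass at $c$, we obtain
$$\int_\Sigma\frac{\rho\phi_1}{|\nabla\phi_k|}\,\frac{d\ell}{z-\zeta}=\int_\Sigma\frac{\operatorname{div}(\rho\phi_1\dot\phi_kY)-\rho\dot\phi_1}{|\nabla\phi_k|}\,d\ell .$$
The function $f$ is bounded in $L^{3/2}(\mathbb D)$ uniformly in $\zeta$. By \eqref{VAR}, $\dot\phi_1$ and $\dot\phi_k$ are bounded in $W^{2,3/2}$, so the right side is bounded by the trace theorem. The left side diverges logarithmically as $\zeta\to z_0$ along the outward continuation of the tangent to $\Sigma$. This contradiction proves density.

Intersecting the countably many open dense sets obtained in Steps 1--4 proves the theorem.
\end{proof}

\end{document}
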